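\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\eps}{\varepsilon}

\title{Sharp order thresholds for learning in\\ function-space regularized R\'enyi divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which R\'enyi divergences of order greater than one can be minimized from samples, with no assumption on the data distribution and no dependence on the dimension. Suppose that one of $M$ candidate models is close to the data in order $\alpha$. We show that a learner can match this accuracy in order $\beta$ if and only if $\beta\le 2-1/\alpha$, and that the optimal approximation factor is then $1$. A learner that must return one of the candidates, as a GAN does, has the threshold $2\alpha/(\alpha+1)$ and the optimal factor $2$. In particular, no order above one is preserved and no order above two can be reached. The positive results hold for function-space regularized R\'enyi divergences and so apply to singular models. They follow from a three-point inequality in which an optimal discriminator takes the place of a likelihood ratio. At $\beta=2-1/\alpha$, with $L$-Lipschitz regularization and large $L$ and $M$, the sample complexity for accuracy $\eps$ is of order $L^{1-1/\beta}\eps^{-2}\log M$. Without regularization it is linear in $M$.
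\end{abstract}

\section{Introduction}
R\'enyi divergences $D_\alpha$ of order $\alpha>1$ penalize a model for missing rare parts of the data, which makes them attractive losses for generative modeling. The same sensitivity makes them hard to use. They are infinite when the model has the wrong support, and they can be dominated by events that no sample contains. Birrell, Pantazis, Dupuis, Katsoulakis and Rey-Bellet \cite{BPDKR} addressed this by an infimal convolution with the integral probability metric (IPM) $W^\Gamma$ of a function space $\Gamma$,
\begin{align}\label{eq:IC}
D_\alpha^\Gamma(P\|Q)=\inf_\eta\{D_\alpha(P\|\eta)+W^\Gamma(Q,\eta)\}\,.
\end{align}
They found a dual formula for \eqref{eq:IC} and used it to train generative adversarial networks (GANs) of orders up to $\alpha=\infty$. Their evidence that these losses can be minimized from data is numerical.

Here we ask what any training procedure can guarantee. A learner is given candidate models $Q_1,\dots,Q_M$ and $n$ independent samples from an arbitrary distribution $P$. It must return $\hQ$ such that
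\begin{align}\label{eq:goal}
D_\beta^\Gamma(P\|\hQ)\le c\,\min_iD_\alpha^{\Gamma^+}(P\|Q_i)+\eps\,,
\end{align}
where $\Gamma^+\supset\Gamma$. The factor $c$ may depend only on the two orders, and $n$ must not depend on the size or dimension of the sample space. We speak of \emph{selection} when $\hQ$ has to be one of the candidates and of \emph{aggregation} when it is unrestricted. Our main result is the following classification for $\alpha,\beta\in(1,\infty]$.
\begin{center}
\begin{tabular}{lcc}
\toprule
& a finite factor exists if and only if & optimal factor\\
\midrule
aggregation & $\beta\le 2-1/\alpha$ & $1$\\
selection & $\beta\le 2\alpha/(\alpha+1)$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
For example, a model that is accurate in order $2$ can be learned in order $3/2$ by aggregation and in order $4/3$ by selection. Neither order can be raised. In more detail, we prove the following.
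\begin{itemize}
\item We derive a three-point inequality that compares the regularized divergences from $P$ to two models through a single discriminator, which does not depend on $P$ (Theorem \ref{thm:three}).
\item We construct a version of Bayes' rule that needs no likelihoods and attains the first threshold (Theorem \ref{thm:agg}).
\item We show that the GAN objective of \cite{BPDKR}, restricted to $2M+1$ discriminators per candidate, attains the second threshold. For Lipschitz regularization one can even take $\Gamma^+=\Gamma$, at the price of an absolute constant (Theorem \ref{thm:sel}).
\item We prove that both thresholds and both factors are optimal, however large $\Gamma^+$ is (Theorem \ref{thm:main}).
\item We find the sample complexity at the aggregation threshold. Regularization lowers its dependence on $M$ from $M$ to $\log M$ (Theorem \ref{thm:samples}).
\end{itemize}

{\bf Related work.} In total variation, Yatracos' minimum distance estimator \cite{Y} has factor $3$. The optimal factors are $3$ for selection and $2$ for aggregation \cite{BKM}, and the latter was recently attained with the optimal sample size \cite{KST,AACSSZ}. In Kullback-Leibler divergence the progressive mixture rule has factor $1$ \cite{YB,Ca}; see \cite{CLMQZ} for high-probability results. Constant factors are known in Hellinger distance \cite{Ba,MBS}. For orders above one, the closest result we know is negative: one cannot select between two models in the classical $D_\alpha$ within any factor \cite{AMMS}. Error bounds for GANs based on regularized $f$-divergences appear in \cite{Bi}. They involve the Rademacher complexity of the discriminators, and so depend on the dimension for the full Lipschitz space.

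We use several known ideas. Building the tests from pairs of candidates goes back to \cite{Y}. Changing the reference measure of a classical R\'enyi divergence by H\"older's inequality is standard \cite{Mi}. The orders $\alpha$ and $2-1/\alpha$ also occur in a comparison of two conditional R\'enyi entropies \cite{TBH}, which is a static counterpart of our first threshold. Our weight update is the Prod rule \cite{CMS}, applied to mixtures of densities in \cite{OLL}. The counterexamples hide structure from the sample by a birthday argument, as in \cite{BKM}.

\section{A three-point inequality for the $\Gamma$-R\'enyi divergences}
Let $X$ be a compact metric space and $\cP(X)$ the set of its Borel probability measures. We write $Qh=\int h\,dQ$ and $\|h\|_r=(Ph^r)^{1/r}$ for $h\ge0$; these means are always taken under $P$. Thus $D_\alpha(P\|Q)=\log\|dP/dQ\|_{\alpha-1}$ if $P\ll Q$, and it is infinite otherwise. The IPM is $W^\Gamma(Q,\eta)=\sup_{g\in\Gamma}(Qg-\eta g)$. Throughout, $\alpha,\beta\in(1,\infty]$ and
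\[
s=1-1/\alpha\,,\qquad \sigma=1-1/\beta\,,\qquad J_r(h;P,Q)=\log\|h\|_r-Qh+1\,.
\]
We recall the dual formula of \cite[Theorems 3.4 and 4.5]{BPDKR}, in the scaling of their Definition 4.4 and with $h=-g$.

\begin{theorem}[Dual Formula \cite{BPDKR}]\label{thm:dual}
Let $\Gamma=-\Gamma\subset C(X)$ be convex and contain the constants. Then
\begin{align}\label{eq:dual}
D_\alpha^\Gamma(P\|Q)=\sup_{h\in\Gamma:\,h\ge0}J_s(h;P,Q)\,.
\end{align}
\end{theorem}
The supremum in \cite{BPDKR} is over $h>0$. It has the same value, as one sees by mixing $h$ with the constant $1$. Note that $0\le D_\alpha^\Gamma\le D_\alpha$ and that $D_\alpha^\Gamma$ is non-decreasing in $\alpha$ and in $\Gamma$.

From now on $\Gamma$ is as in Theorem \ref{thm:dual} and is invariant under adding constants. We assume that $\max g-\min g\le L$ for all $g\in\Gamma$ and that
\[
\cH=\{h\in\Gamma:0\le h\le B\}\,,\qquad B=1+L\,,
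\]
is compact in $C(X)$. This covers the Wasserstein, Dudley and continuous-kernel MMD regularizations. Our main example is the space of $L$-Lipschitz functions on a space of diameter at most $1$, for which we write $D_\alpha^L$. If $Qh>1$ then replacing $h$ by $h/Qh$ increases the objective in \eqref{eq:dual}. The supremum may therefore be restricted to
\begin{align}\label{eq:restrict}
h\in\cH\,,\qquad Qh\le1\,.
\end{align}

Two singular models have no likelihood ratio, and the following object will serve in its place. Let
\[
\delta=\frac{4^{-1/s}}{8B}\,,\qquad \log_\delta(u)=\int_1^u\frac{dy}{\max\{y,\delta\}}\,,\qquad k[h,u]=1+\frac{h-u}{\max\{u,\delta\}}\,.
\]
For $h,u\ge0$ we have $k[h,u]\ge h/\max\{u,\delta\}$, and $k[h,u]=h/u$ when $u\ge\delta$.

\begin{definition}
A {\bf critic} for the pair $(Q,R)$ is a maximizer of $Q\log_\delta(u)-Ru$ over $u\in\cH$. We let $\Gamma^+$ be any convex symmetric subset of $C(X)$ that contains $\Gamma$ and the functions $k[h,u]$, $h,u\in\cH$.
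\end{definition}
Critics exist by compactness. On $[0,B]^2$ both partial derivatives of $k$ are bounded by $B/\delta^2$. In the Lipschitz case we can thus take $\Gamma^+$ to be the $L^+$-Lipschitz functions, where
\[
L^+=2LB/\delta^2=O_\alpha\big(L(1+L)^3\big)
\]
does not depend on $X$, $M$, $n$ or $\eps$. If $u$ is a critic for $(Q,R)$, differentiating along the segment from $u$ to $h\in\cH$ gives
\begin{align}\label{eq:first}
Q\,k[h,u]-1\le Rh-Ru\,.
\end{align}
Taking $h=0$ shows that $Ru\le1$.

For $r\in(0,1]$ let $\ell_r(x)=(x^r-1)/r$. This function is increasing and concave, $\log x\le\ell_r(x)\le x-1$, and $P\ell_r(f)=\ell_r(\|f\|_r)$.

\begin{lemma}\label{lem:point}
Let $r\in[s,1]$, $1/\sigma=1/s+1/r$, $0<a\le eB$ and $b\ge1/e$. For all numbers $h,u\ge0$, with $k=k[h,u]$,
\begin{align}\label{eq:point}
\ell_\sigma\big(h/(ab)\big)\le\ell_s(k/a)+\ell_r(u/b)\,.
\end{align}
\end{lemma}
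\begin{proof}
The weighted AM-GM inequality $(xy)^\sigma\le\frac\sigma sx^s+\frac\sigma ry^r$ is equivalent to
\begin{align}\label{eq:young}
\ell_\sigma(xy)\le\ell_s(x)+\ell_r(y)\,.
\end{align}
This proves \eqref{eq:point} for $u\ge\delta$, where $h=ku$. For fixed $h$, the right side of \eqref{eq:point} is concave in $u\in[0,\delta]$, so it remains to check $u=0$. There \eqref{eq:point} reads $(h/(ab))^\sigma\le\frac\sigma s(k/a)^s$ with $k=1+h/\delta$. Since $k^s\ge k^\sigma\ge(h/\delta)^\sigma$, it suffices that
\[
\delta\le(\sigma/s)^{1/\sigma}\,b\,a^{-s/r}\,.
\]
As $\sigma\ge s/2$ and $s\le r$, the right side is at least $4^{-1/s}/(e^2B)\ge\delta$.
\end{proof}

\begin{theorem}[Three-Point Inequality]\label{thm:three}
Let $r\in[s,1]$, let $\beta$ be determined by $1/\sigma=1/s+1/r$, and let $u$ be a critic for $(Q,R)$. Then for every $P\in\cP(X)$,
\begin{align}\label{eq:three}
D_\beta^\Gamma(P\|R)\le D_\alpha^{\Gamma^+}(P\|Q)+\max\{J_r(u;P,R),0\}\,.
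\end{align}
\end{theorem}
\begin{proof}
Take $h\in\cH$ with $\|h\|_\sigma>0$. Set $k=k[h,u]$, $a=\|k\|_s>0$ and $b=\max\{\|u\|_r,1/e\}$. We claim that $\|h\|_\sigma\le ab$. If $a>eB$ this holds because $h\le B$. Otherwise, integrating \eqref{eq:point} under $P$ gives $\ell_\sigma(\|h\|_\sigma/(ab))\le0$. Together with \eqref{eq:first}, the claim yields
\[
J_\sigma(h;P,R)\le(\log a-Qk+1)+(\log b-Ru+1)\,.
\]
The first bracket is $J_s(k;P,Q)\le D_\alpha^{\Gamma^+}(P\|Q)$. The second equals $J_r(u;P,R)$ or $-Ru$. Now maximize over $h$.
\end{proof}

\begin{remark}
The two thresholds are the endpoints $r=1$ and $r=s$. For $r=1$ we have $\beta=2-1/\alpha$ and $J_1(u;P,R)\le Pu-Ru$. This bound is linear in $P$, and an aggregation rule can make it small on average. For $r=s$ we have $\beta=2\alpha/(\alpha+1)$, and the last term of \eqref{eq:three} is a lower bound on $D_\alpha^\Gamma(P\|R)$ that can be estimated from data.
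\end{remark}

\section{Aggregation and selection in the $\Gamma$-R\'enyi divergences}
Let $X_1,\dots,X_n$ be independent with law $P$. The candidates $Q_1,\dots,Q_M\in\cP(X)$ are known. We count only samples from $P$ and make no claim about running time.

Given positive weights $w_1,\dots,w_M$, consider a game between one generator and $M$ discriminators,
\begin{align}\label{eq:game}
\min_{R\in\cP(X)}\ \max_{u_1,\dots,u_M\in\cH}\ \sum_iw_i\big(Q_i\log_\delta(u_i)-Ru_i\big)\,.
\end{align}
The payoff is continuous, affine in $R$ and concave in $(u_i)$, and both strategy sets are compact and convex. A saddle point therefore exists, by the minimax theorem. The set of saddle points has a closed graph as a function of $w$, so one can be chosen measurably. At a saddle point each $u_i$ is a critic for $(Q_i,R)$, and $R$ maximizes the integral of $\sum_iw_iu_i$. Hence the functions $\psi_i=u_i-Ru_i$ satisfy
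\begin{align}\label{eq:psi}
\psi_i\ge-1\,,\qquad \sum_iw_i\psi_i(x)\le0\quad\text{for all }x\in X\,.
\end{align}

\begin{definition}
The {\bf $\Gamma$-Bayes rule} with step size $\lambda\in(0,1/2]$ starts from $w_{i,1}=1$. In round $t=1,\dots,n$ it takes a saddle point $(R_t,(u_{i,t})_i)$ of \eqref{eq:game} for the weights $w_{i,t}$, and sets
\[
w_{i,t+1}=w_{i,t}\big(1+\lambda\psi_{i,t}(X_t)\big)\,,\qquad\psi_{i,t}=u_{i,t}-R_tu_{i,t}\,.
\]
It returns $\hQ=\frac1n\sum_tR_t$.
\end{definition}
To explain the name, suppose formally that the discriminators are unconstrained and $\delta=0$. Then $R$ is the weighted mixture of the $Q_i$, the critic is $u_i=dQ_i/dR$, and the update with $\lambda=1$ is Bayes' rule.

\begin{theorem}[Aggregation]\label{thm:agg}
Let $\beta=2-1/\alpha$ and $\eps,\zeta\in(0,1)$. Put $V=13B^\sigma/\sigma^2$ and $\lambda=\eps/(4V)$, and let $n\ge8V\eps^{-2}\log(M^2/\zeta)$. For every $P$, with probability at least $1-\zeta$, the $\Gamma$-Bayes rule satisfies
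\[
D_\beta^\Gamma(P\|\hQ)\le\min_iD_\alpha^{\Gamma^+}(P\|Q_i)+\eps\,.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: the weights.} By \eqref{eq:psi} the total weight never increases, so $\prod_t(1+\lambda\psi_{i,t}(X_t))\le M$ for each $i$. The function $\psi_{i,t}$ depends only on $X_1,\dots,X_{t-1}$, and therefore
\[
\prod_{t=1}^n\frac{(1+\lambda\psi_{i,t}(X_t))^{-1}}{P[(1+\lambda\psi_{i,t})^{-1}]}
\]
has mean one. With probability at least $1-\zeta$ it is at most $M/\zeta$ for every $i$. Take logarithms and apply $-\log y\ge1-y$ to the denominators. On this event we obtain
\begin{align}\label{eq:regret}
\frac1n\sum_tP\Big[\frac{\psi_{i,t}}{1+\lambda\psi_{i,t}}\Big]\le\frac{\log(M^2/\zeta)}{\lambda n}\le\frac\eps2\qquad\text{for all }i\,.
\end{align}

Now fix $i$ and $h\in\cH$ with $\hQ h\le1$, and set
\[
\Delta=J_\sigma(h;P,\hQ)-D_\alpha^{\Gamma^+}(P\|Q_i)\,,\qquad\Delta_t=J_\sigma(h;P,R_t)-D_\alpha^{\Gamma^+}(P\|Q_i)\,.
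\]
By \eqref{eq:restrict}, it suffices to show that \eqref{eq:regret} implies $\Delta\le\eps$. We may assume $\Delta>0$, which forces $\|h\|_\sigma\ge1/e$.

\emph{Step 2: one round.} We drop the indices from $R_t$, $u_{i,t}$ and $\psi_{i,t}$, and construct a function $Y$ with
\begin{align}\label{eq:Y}
-1\le Y\le\psi\,,\qquad PY\ge\min\{\Delta_t,2\}\,,\qquad PY^2\le V\,.
\end{align}
Let $k=k[h,u]$ and $z=\log(\|h\|_\sigma/\|k\|_s)$. By \eqref{eq:first},
\[
\Delta_t\le J_\sigma(h;P,R)-J_s(k;P,Q_i)\le z+1-Ru\,.
\]
If $z<-1$, the constant $Y=-Ru$ satisfies \eqref{eq:Y}. Otherwise $a=\max\{\|k\|_s,e^{-2}\|h\|_\sigma\}$ lies in $[e^{-3},eB]$, and we put
\[
Y=\max\{Y_0,-1\}\,,\qquad Y_0=\ell_\sigma(h/a)-\ell_s(k/a)+1-Ru\,.
\]
Lemma \ref{lem:point} with $r=b=1$ gives $Y_0\le\psi$, and so $Y\le\psi$. Next, $P\ell_s(k/a)\le0$ and $P\ell_\sigma(h/a)\ge\log(\|h\|_\sigma/a)=\min\{z,2\}$. As $Ru\le1$, this gives $PY\ge\min\{\Delta_t,2\}$. Finally, $\ell_s\ge-1/s$ and $1/\sigma=1/s+1$ imply $Y_0\le(h/a)^\sigma/\sigma$. Since $\sigma\le1/2$,
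\[
PY^2\le1+\sigma^{-2}(B/a)^\sigma(\|h\|_\sigma/a)^\sigma\le1+\sigma^{-2}e^{5\sigma}B^\sigma\le V\,.
\]

\emph{Step 3: averaging.} On $[-1,\infty)$ the map $y\mapsto y/(1+\lambda y)$ is increasing and is at least $y-2\lambda y^2$. Hence \eqref{eq:Y} gives
\[
\min\{\Delta_t,2\}\le P\Big[\frac{\psi_{i,t}}{1+\lambda\psi_{i,t}}\Big]+\frac\eps2\,.
\]
We have $\Delta_t=\Delta+\hQ h-R_th$ and $\hQ h-R_th\le1$. The left side is therefore at least $\min\{\Delta,1\}+\hQ h-R_th$. Averaging over $t$ and using \eqref{eq:regret}, we find $\min\{\Delta,1\}\le\eps<1$.
\end{proof}

We turn to selection. Let $u_{ij}$ be a critic for $(Q_i,Q_j)$ and let
\[
\mathcal U_j=\{1\}\cup\Big\{u_{ij}\,,\ \frac{1+u_{ij}}{1+Q_ju_{ij}}\ :\ 1\le i\le M\Big\}\subset\Gamma\,.
\]
With $P_n$ the empirical measure, the {\bf restricted $\Gamma$-R\'enyi GAN} returns $Q_{\hat\jmath}$, where
\begin{align}\label{eq:gan}
\hat\jmath\in\arg\min_j\ \max_{v\in\mathcal U_j}J_s(v;P_n,Q_j)\,.
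\end{align}
The restriction to $\mathcal U_j$ cannot be dropped; see the last example of Section \ref{sec:examples}.

\begin{theorem}[Selection]\label{thm:sel}
Let $\beta=2\alpha/(\alpha+1)$, $\eps,\zeta\in(0,1)$ and $n\ge300B^s(s\eps)^{-2}\log(4M^2/\zeta)$. For every $P$, with probability at least $1-\zeta$:
\begin{enumerate}
\item $D_\beta^\Gamma(P\|Q_{\hat\jmath})\le2\min_iD_\alpha^{\Gamma^+}(P\|Q_i)+\eps$.
\item In the Lipschitz case, $D_\beta^L(P\|Q_{\hat\jmath})\le504\min_iD_\alpha^L(P\|Q_i)+12\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T_j=\max_{v\in\mathcal U_j}J_s(v;P,Q_j)$, so that $0\le T_j\le D_\alpha^\Gamma(P\|Q_j)$. Fix $v\in\mathcal U_j$ and put $\mu_0=e^{s(Q_jv-1)}\ge1/e$ and $\mu=\max\{Pv^s,\mu_0\}$. Then
\[
\max\{J_s(v;P,Q_j),0\}=s^{-1}\log(\mu/\mu_0)\,.
\]
Since $0\le v^s\le2B^s$, Bernstein's inequality with $\theta=s\eps/4$ gives
\[
\Pr\big(|P_nv^s-Pv^s|\ge\theta\mu\big)\le2\exp\big(-n\theta^2\mu/(6B^s)\big)\le\zeta/(2M^2)\,.
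\]
Outside this event, replacing $P$ by $P_n$ changes $s^{-1}\log(\mu/\mu_0)$ by at most $2\theta/s=\eps/2$. By a union bound, with probability at least $1-\zeta$ every maximum in \eqref{eq:gan} is within $\eps/2$ of the corresponding $T_j$. In that case
\begin{align}\label{eq:T}
T_{\hat\jmath}\le\min_iD_\alpha^\Gamma(P\|Q_i)+\eps\,.
\end{align}
Theorem \ref{thm:three} with $r=s$ gives $D_\beta^\Gamma(P\|Q_{\hat\jmath})\le D_\alpha^{\Gamma^+}(P\|Q_i)+T_{\hat\jmath}$ for every $i$, and part 1 follows. Part 2 is deduced from \eqref{eq:T} in Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
Both theorems extend to parametric generators. Let $\vartheta\mapsto Q_\vartheta$ be $K$-Lipschitz from the unit ball of $\mathbb R^d$ to the $1$-Wasserstein metric. By \eqref{eq:dual}, $D_\alpha^{L^+}(P\|\cdot)$ is $L^+$-Lipschitz in that metric. Passing to a net with $\log M\le d\log(1+2KL^+/\eps)$ therefore raises the best divergence by at most $\eps$. The sample size is linear in the number of parameters and independent of the dimension of the data.
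\end{remark}

\section{Order thresholds, optimal factors, and sample complexity}
For the converse results we put the classical divergence on the right side of \eqref{eq:goal}. This is the weakest form of the requirement, so the lower bounds hold for every $\Gamma^+$.

\begin{definition}
A sample size $n$ is {\bf sufficient for $(c,L,M,\eps)$} if, for every compact metric space of diameter at most $1$ and all candidates $Q_1,\dots,Q_M$ on it, some possibly randomized learner satisfies
\[
\Pr\Big(D_\beta^L(P\|\hQ)\le c\min_iD_\alpha(P\|Q_i)+\eps\Big)\ge\frac23\qquad\text{for every }P\,.
\]
For $L=\infty$ we read $D_\beta^L$ as $D_\beta$. The factor $c$ is {\bf attainable} if a sufficient $n$ exists for all finite $L$, all $M$ and all $\eps>0$.
\end{definition}

\begin{theorem}[Order Thresholds]\label{thm:main}
Let $\alpha,\beta\in(1,\infty]$.
\begin{enumerate}
\item If $\beta\le2-1/\alpha$, the smallest factor attainable by aggregation is $1$. Otherwise no factor is attainable.
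\item If $\beta\le2\alpha/(\alpha+1)$, the smallest factor attainable by selection is $2$. Otherwise no factor is attainable by selection.
\end{enumerate}
For $\alpha=\infty$ both thresholds equal $2$.
\end{theorem}
Attainability follows from Theorems \ref{thm:agg} and \ref{thm:sel} and monotonicity in the order. The counterexamples of Section \ref{sec:examples} prove the rest.

The next result shows that regularization leaves the aggregation threshold unchanged but reduces the sample size exponentially. See Section \ref{sec:proofs} for the proof.

\begin{theorem}[Sample Complexity]\label{thm:samples}
Let $\beta=2-1/\alpha$ and consider aggregation.
\begin{enumerate}
\item There is a constant $C_\alpha$ with the following property. If $2^{2+1/\sigma}\le L<\infty$, $\eps<1/10$ and $M\ge C_\alpha(L/\eps)^6$, then every $n$ sufficient for $(1,L,M,\eps)$ satisfies
\[
n\ge\frac{L^{1-1/\beta}\log M}{1200\,\eps^2}\,.
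\]
In this range Theorem \ref{thm:agg} is thus optimal in $L$, $M$ and $\eps$ jointly.
\item Every $n\ge1$ sufficient for $(c,\infty,M,\eps)$ satisfies $n\ge M/(8e^\eps3^{c/s})$.
\item Let $\hQ$ be the Bayes predictive distribution for the uniform prior on mixtures of the candidates. For every $P$ and every $i$ with $D_\alpha(P\|Q_i)<\infty$,
\[
\E\exp\big(D_\beta(P\|\hQ)-D_\alpha(P\|Q_i)\big)\le1+\frac{M-1}{n+1}\,.
\]
In particular, $\E D_\beta(P\|\hQ)\le\min_iD_\alpha(P\|Q_i)+M/n$, and $n=M$ is sufficient for $(1,\infty,M,\log6)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem \ref{thm:sel}, the selection threshold is the same whether or not the Lipschitz constant is enlarged on the right side of \eqref{eq:goal}. For aggregation with $2\alpha/(\alpha+1)<\beta\le2-1/\alpha$, we do not know whether $L^+$ can be replaced by $L$ at the cost of a factor independent of $L$.
\end{remark}

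\section{Hidden-set examples and counterexamples}\label{sec:examples}
Except in the last example, $X$ is finite and distinct points are at distance $1$. The test function $h=L1_T$ in \eqref{eq:dual} shows that
\begin{align}\label{eq:set}
Q(T)\le1/L\quad\Longrightarrow\quad D_\beta^L(P\|Q)\ge\log L+\sigma^{-1}\log P(T)\,.
\end{align}
We draw $P$ at random and show that the learner fails with probability greater than $1/3$. It then fails with such probability for some fixed $P$. Any randomness used by the learner is treated as part of the sample.

\medskip
{\bf The hidden-set construction:} Let $C$ be a finite set of cells, $p\in\cP(C)$ and $A\subset C$. Let $Z$ be a positive integer, $N$ a multiple of $Z$, and $S$ a uniformly random subset of $[N]=\{1,\dots,N\}$ of size $N/Z$. Define $P$ on $X=C\times[N]$ as follows. The cell has law $p$. The second coordinate is uniform on $S$ if the cell is in $A$, and uniform on $[N]$ otherwise. Below, $o(1)$ refers to $N\to\infty$ with all other parameters fixed, including $n$. This is legitimate because $n$ may not depend on $X$.

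\begin{lemma}\label{lem:hidden}
\begin{enumerate}
\item Averaged over $S$, the law of the sample is within total variation $o(1)$ of $(p\times\mathrm{unif})^n$.
\item Given the sample, $S$ is uniform among the sets of size $N/Z$ that contain the second coordinates observed over $A$. Each unobserved $j$ lies in $S$ with conditional probability at most $1/Z$.
\item Let $Q$ have cell law proportional to $(Z^s1_A+1_{A^c})p$ and an independent uniform second coordinate. For every $S$,
\[
D_\alpha(P\|Q)=s^{-1}\log K\,,\qquad K=1+p(A)(Z^s-1)\,.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the cells. Under both laws in part 1, the second coordinates are distinct with probability at least $1-n^2Z/N$. Given that they are distinct, they form a uniform tuple of distinct values, by symmetry. This proves part 1.

The likelihood of the sample is the same for all $S$ that contain the $l$ distinct values observed over $A$, and is zero for other $S$. Since $(N/Z-l)/(N-l)\le1/Z$, part 2 follows.

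For part 3, $dP/dQ$ equals $KZ^{1/\alpha}$ on $A\times S$ and $K$ over $A^c$. For finite $\alpha$ this gives $P[(dP/dQ)^{\alpha-1}]=K^\alpha$. For $\alpha=\infty$ the ratio is $K$ on the support of $P$.
\end{proof}

{\bf Aggregation counterexample:} Take $C=[M]$, $p$ uniform, and $A=\{I\}$ with $I$ uniformly random. Let $Q_i$ be the measure in Lemma \ref{lem:hidden}(3) for $A=\{i\}$. Let $T$ consist of the points $(I,j)$ with $j\in S$ unobserved. Then $P(T)\ge1/(2M)$ for large $N$. For any learner, parts 2 and 1 of the lemma give
\[
\E\,\hQ(T)\le Z^{-1}\E\,\hQ(\{I\}\times[N])\le\frac{1+o(1)}{MZ}\,.
\]
Put $L=MZ/4$. By Markov's inequality and \eqref{eq:set}, with probability at least $3/4-o(1)$,
\begin{align}\label{eq:agglow}
D_\beta^L(P\|\hQ)\ge\log(MZ/4)-\sigma^{-1}\log(2M)\,.
\end{align}

First take $M=1$, so that $D_\alpha(P\|Q_1)=\log Z$. Letting $Z\to\infty$ in \eqref{eq:agglow} rules out every $c<1$.

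Next take $Z=\lceil M^{1/s}\rceil$, so that $D_\alpha(P\|Q_I)\le s^{-1}\log3$. The right side of \eqref{eq:agglow} is at least
\[
(1+1/s-1/\sigma)\log M-O_\beta(1)\,.
\]
The coefficient is positive exactly when $\beta>2-1/\alpha$. In that case letting $M\to\infty$ rules out every $c$. This proves part 1 of Theorem \ref{thm:main}.

\medskip
{\bf Selection counterexample:} Take $C=\{0,1,2\}$, $p=(1-2\gamma,\gamma,\gamma)$, $Z\ge4$, and $A=\{I\}$ with $I$ uniform on $\{1,2\}$. For $i=1,2$ let $Q_i$ give mass $1/4$ to cell $i$, mass $1/Z$ to cell $3-i$, and the rest to cell $0$, with a uniform second coordinate. Then $dP/dQ_I\le2$ over cell $0$, and $dP/dQ_I\le4\gamma Z$ over the other two cells.

By Lemma \ref{lem:hidden}(1), any selection rule returns $Q_{3-I}$ with probability $1/2-o(1)$. The set $T=\{I\}\times S$ has $P(T)=\gamma$ and $Q_{3-I}(T)=Z^{-2}$. With $L=Z^2$, \eqref{eq:set} gives
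\[
D_\beta^L(P\|Q_{3-I})\ge2\log Z+\sigma^{-1}\log\gamma\,.
\]

For $\gamma=1/4$ we have $D_\alpha(P\|Q_I)\le\log Z$. Letting $Z\to\infty$ rules out every $c<2$.

For $\gamma=Z^{-s}/4$ we have $P[(dP/dQ_I)^{\alpha-1}]\le2^{\alpha-1}+1/2$ if $\alpha<\infty$, and $dP/dQ_I\le2$ if $\alpha=\infty$. So $D_\alpha(P\|Q_I)$ stays bounded as $Z\to\infty$, while the loss of $Q_{3-I}$ is at least
\[
(2-s/\sigma)\log Z-O_\beta(1)\,.
\]
The coefficient is positive exactly when $\beta>2\alpha/(\alpha+1)$. This completes the proof of Theorem \ref{thm:main}.

\medskip
{\bf Unrestricted discriminator counterexample:} Minimizing $D_\alpha^L(P_n\|Q_j)$ over $j$ attains no factor for any pair of orders. The cause is the failure of generalization noted for the Wasserstein metric in \cite{AGLMZ}. Let $X$ consist of $N$ points at mutual distance $1$ and a point $o$ at distance $1/2$ from each. Let $P=Q_1$ be uniform on the $N$ points, let $Q_2$ be the unit mass at $o$, and let $L\ge2$. In every order, the divergence from $P$ or $P_n$ to $Q_2$ equals
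\[
\sup_{a\ge0}\{\log(a+L/2)-a+1\}=1+\log(L/2)\,.
\]
The function equal to $L$ on the sample, $L/2$ at $o$ and $0$ elsewhere shows that $D_\alpha^L(P_n\|Q_1)\ge1+\log L-nL/N$. For large $N$ the rule therefore picks $Q_2$, although $Q_1=P$.

\section{Proofs}\label{sec:proofs}
We first remove the enlargement of the Lipschitz constant for selection. The quotient $h/u$ can be steep only where $u$ is small compared with $\sqrt h$, and we truncate it there.

\begin{proof}[Proof of Theorem \ref{thm:sel}(2)]
Here $\sigma=s/2$. Fix $i$ and write $Q=Q_i$, $R=Q_{\hat\jmath}$, $u=u_{i\hat\jmath}$, $T=T_{\hat\jmath}$ and $D=D_\alpha^{41L}(P\|Q)$. Take $h_0\in\cH$ with $Rh_0\le1$ and let $h=(1+h_0)/2$. The objective $J_\sigma$ is concave and vanishes at the constant $1$, so $J_\sigma(h_0;P,R)\le2J_\sigma(h;P,R)$. Define
\[
k=\min\{h/u,6\sqrt h\}\,,\qquad g=(1+k)/2\,,\qquad v=(1+u)/2\,.
\]
Since $h\ge1/2$ and $\delta\le1/32$, we have $k\le k[h,u]$. Hence \eqref{eq:first} gives
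\begin{align}\label{eq:means}
1-Rh\le2(1-Qg)+2(1-Rv)\,,\qquad\tfrac12\le Qg\le\tfrac32\,,\qquad Rv\le1\,.
\end{align}
As a function of $h\ge1/2$ and $u\ge0$, $k$ is $9$-Lipschitz in $h$ and $36$-Lipschitz in $u$. Because $h$ is $L/2$-Lipschitz on $X$, both $k$ and $g/Qg$ are $41L$-Lipschitz. Also $v/Rv\in\mathcal U_{\hat\jmath}$. Therefore
\begin{align}\label{eq:norms}
\|g\|_s\le e^D\,Qg\,,\qquad\|v\|_s\le e^T\,Rv\,.
\end{align}

We bound $J_\sigma(h;P,R)$ in two ways. The first uses the pointwise inequality
\[
\ell_\sigma(h)\le2\ell_s(g)+2\ell_s(v)\,.
\]
Where $h=ku$, this follows from \eqref{eq:young} and the concavity of $\ell_s$. Where $k=6\sqrt h$, it follows from $\ell_\sigma(h)=2\ell_s(\sqrt h)$ and
\[
\ell_s(g)-\ell_s(\sqrt h)\ge h^{s/2}\ell_s(3)\ge(\log3)/\sqrt2\ge\log2\ge-\ell_s(v)\,.
\]
Integrating and using \eqref{eq:means} and \eqref{eq:norms}, we get
\begin{align}\label{eq:small}
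J_\sigma(h;P,R)\le2(\|g\|_s-Qg)+2(\|v\|_s-Rv)\le3(e^{D+T}-1)\,.
\end{align}

For the second bound, note that $h\le2g\max\{2g,2v\}$. Functions $f_1,f_2\ge1$ satisfy $P\max\{f_1,f_2\}\le Pf_1+Pf_2-1\le Pf_1\,Pf_2$. Combining this with the Cauchy-Schwarz inequality gives $\|h\|_\sigma\le\|2g\|_s^2\|2v\|_s\le18e^{2D+T}$. As $Rh\ge1/2$,
\begin{align}\label{eq:large}
J_\sigma(h;P,R)\le2(D+T)+4\,.
\end{align}

Use \eqref{eq:small} if $D+T\le1$ and \eqref{eq:large} otherwise. In both cases $J_\sigma(h;P,R)\le6(D+T)$, and so $D_\beta^L(P\|R)\le12(D+T)$. Finally, \eqref{eq:IC} gives $D\le41D_\alpha^L(P\|Q_i)$, and $T$ is bounded by \eqref{eq:T}.
\end{proof}

Next we prove the lower bound that matches Theorem \ref{thm:agg}. The data now carry a faint trace of the best candidate, and the learner has to detect it.

\begin{proof}[Proof of Theorem \ref{thm:samples}(1)]
Here $\beta=1+s$ and $\beta\sigma=s$. Put
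\[
m=\lfloor(L/4)^\sigma\rfloor\ge2\,,\quad Z=\lceil m^{1/s}\rceil\,,\quad\theta=10\eps\,,\quad\kappa=\frac{Z^s-1}m\,,\quad\tau=\frac{200\,mZ}{\sigma\theta}\,.
\]
Then $Z^s\le2m$, $\kappa\ge1/2$, $Z^\beta\le4m^{1/\sigma}\le L$ and $m-1\ge L^\sigma/6$. If $n$ is below the stated bound, then
\begin{align}\label{eq:n}
n\le(m-1)\log M/(2\theta^2)\,.
\end{align}

Let $C=[m]^M$, and let $A_i$ be the set of cells whose $i$-th coordinate is $1$. Let $p_i$ have density $1+\theta$ on $A_i$ and $1-\theta/(m-1)$ elsewhere, relative to the uniform law on $C$. Use the hidden-set construction with $(p,A)=(p_I,A_I)$, where $I$ is uniform on $[M]$. Let $Q_i$ be given by Lemma \ref{lem:hidden}(3) for $(p_i,A_i)$. Then
\[
D_\alpha(P\|Q_I)=s^{-1}\log K\,,\qquad K=1+(1+\theta)\kappa\,.
\]

Let $U$ be the uniform law on $X$, and let $G$ be the set of points where $\hQ\le\tau U$. Then $U(G^c)\le1/\tau$, and so $P(G^c)\le2Z/\tau$. We test $\hQ$ with
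\[
h=\frac{1_G}{1+\kappa}\Big(Z^\beta1_{A_I\times S}+1_{A_I^c\times[N]}\Big)\,,
\]
which takes values in $[0,L]$. We have $(1+\kappa)^\sigma Ph^\sigma\ge K-Z^sP(G^c)\ge K-\sigma\theta/50$. Using $1/\sigma=1/s+1$ and $K/(1+\kappa)\ge1+\theta/3$, we obtain
\begin{align}\label{eq:Ph}
\log\|h\|_\sigma\ge s^{-1}\log K+\frac\theta4-\frac\theta{25}\,.
\end{align}

It remains to bound $\hQ h$. Let $\tQ$ be the restriction of $\hQ$ to $G$, and let
\[
\xi_i=\tQ(A_i\times[N])-\tQ(X)/m\,.
\]
Each set $C\times\{j\}$ has $\tQ$-mass at most $\tau/N$. Condition on $I$ and the sample. By Lemma \ref{lem:hidden}(2), $\tQ(A_I\times S)$ has mean at most $\tQ(A_I\times[N])/Z+n\tau/N$. Its variance is at most $\tau/N$, because the events $\{j\in S\}$ are pairwise non-positively correlated. Hence, with probability $1-o(1)$,
\begin{align}\label{eq:Qh}
\hQ h\le\tQ(X)+\frac{(Z^s-1)\xi_I}{1+\kappa}+o(1)\le1+2m\max\{\xi_I,0\}+o(1)\,.
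\end{align}

The functions $1_{A_i}-1/m$ are orthogonal in $L^2(U)$, with squared norms at most $1/m$. The density of $\tQ$ has squared norm at most $\tau$. Bessel's inequality gives $\sum_i\xi_i^2\le\tau/m$. The list $\mathcal I=\{i:2m\xi_i>\theta/16\}$ therefore has at most $M_0=1024\,m\tau/\theta^2$ elements, and it depends only on the sample.

If the sample had law $U^n$ independently of $I$, then $I\in\mathcal I$ would have probability at most $M_0/M$. The density of $(p_i\times\mathrm{unif})^n$ relative to $U^n$ has second moment $(1+\theta^2/(m-1))^n$, which is at most $\sqrt M$ by \eqref{eq:n}. Lemma \ref{lem:hidden}(1) and the Cauchy-Schwarz inequality now give
\[
\Pr(I\in\mathcal I)\le\big(M_0/\sqrt M\big)^{1/2}+o(1)\le\tfrac12+o(1)\,,
\]
provided $M\ge16M_0^2$. Since $m^2Z\le L^2$, this holds for a suitable $C_\alpha$. By \eqref{eq:Ph} and \eqref{eq:Qh}, with probability at least $1/2-o(1)$,
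\[
D_\beta^L(P\|\hQ)-D_\alpha(P\|Q_I)\ge\Big(\frac14-\frac1{25}-\frac1{16}\Big)\theta-o(1)>\eps\,.\qedhere
\]
\end{proof}

We finish with the two statements about the classical divergences. The estimator in part 3 is the last iterate of Cover's universal portfolio \cite{Co}.

\begin{proof}[Proof of Theorem \ref{thm:samples}(2)]
Let $C=\{0,1,\dots,M\}$, $\gamma=1/(4n)$ and $N=Z=\lceil\gamma^{-1/s}\rceil$. With $I$ uniform on $[M]$, let $p$ put mass $\gamma$ on $A=\{I\}$ and the rest on cell $0$. The candidates from Lemma \ref{lem:hidden}(3) satisfy $D_\alpha(P\|Q_I)\le s^{-1}\log3$.

With probability at least $3/4$ the whole sample lies over cell $0$. Given this, the one-point set $T=\{I\}\times S$ is uniform among $MZ$ possibilities and independent of $\hQ$. So $\hQ(T)\le2/(MZ)$ with overall probability at least $3/8$. On that event, \eqref{eq:set} and $1/\sigma=1/s+1$ give
\[
D_\beta(P\|\hQ)\ge\log(MZ/2)+\sigma^{-1}\log\gamma\ge\log\big(M/(8n)\big)\,.
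\]
A sufficient $n$ must therefore satisfy $\log(M/(8n))\le cs^{-1}\log3+\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:samples}(3)]
Let $q_j$ be densities of the candidates relative to their sum. For $w\in(0,\infty)^M$ put $q_w=\sum_jw_jq_j$ and $F_n(w)=\prod_{t\le n}q_w(X_t)$. Since $P\ll Q_i$, we have $F_n>0$ almost surely. Write $\langle F\rangle=\int F(w)e^{-\sum_jw_j}\,dw$. As $F_n$ is homogeneous of degree $n$, the predictive density is
\[
\hat q(x)=\frac{\langle F_n\,q_w(x)\rangle}{(n+M)\langle F_n\rangle}\,.
\]
Add an independent observation $X_{n+1}$, and average over which of the $n+1$ observations is left out. By exchangeability and the product rule,
\[
\E\,P[q_i/\hat q]=(n+M)\,\E\frac{q_i(X_{n+1})\langle F_n\rangle}{\langle F_{n+1}\rangle}=\frac{n+M}{n+1}\,\E\frac{\langle\partial_{w_i}F_{n+1}\rangle}{\langle F_{n+1}\rangle}\le\frac{n+M}{n+1}\,.
\]
The last step is an integration by parts in $w_i$, whose boundary term is non-positive. Finally, $1/(\beta-1)=1/(\alpha-1)+1$, so H\"older's inequality gives
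\[
\|dP/d\hQ\|_{\beta-1}\le\|dP/dQ_i\|_{\alpha-1}\,P[q_i/\hat q]\,.
\]
This proves the exponential bound. Its two consequences follow from Jensen's and Markov's inequalities.
\end{proof}

\end{document}
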